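# The cost of enforcing monotonicity: nearly tight black-box lower bounds, and fast correction at low influence

Claude

*Autonomous unpublished manuscript*

## Abstract

The proper learners for monotone functions of Lange, Rubinfeld and Vasilyan [LRV22] and of Lange and Vasilyan [LV23] train an unconstrained predictor and then make it monotone with a local corrector. The corrector evaluates the predictor $2^{\tilde O(\sqrt n)}$ times per prediction. We determine, up to a factor of $\log n$ in the exponent, the cost of black-box correction under the uniform distribution on $\{0,1\}^n$.

Correction to error $0.49$ needs $2^{\Omega(\sqrt n)}$ queries, even when the input differs from a monotone function on only a $2^{-\Omega(n)}$ fraction of the cube. More generally, error $\varepsilon\in[2^{-\Omega(n)},0.49]$ needs $2^{\Omega(\sqrt{n\log(1/\varepsilon)})}$ queries. These bounds are unconditional. They allow adaptivity, shared randomness, and unlimited preprocessing whose output is no longer than the query budget. For real-valued inputs that are within $\tau\ge C\log n/\sqrt n$ of a monotone function at *every* point, a small constant error still needs $2^{\Omega(\tau\sqrt n)}$ queries.

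The barrier disappears at low total influence. We give a corrector for inputs close to a monotone Boolean function of total influence at most $I$, with additive error $\varepsilon$ and running time $2^{O(I^2\log^2 n/\varepsilon^3)}$. It yields an agnostic learner with the same running time that competes with all such functions and outputs a monotone formula. For constant $\varepsilon$, this is quasi-polynomial for polynomial-size monotone DNFs and for monotone functions in $\mathsf{AC}^0$.

## 1 Introduction

Accuracy is an average-case property of a predictor, while monotonicity constrains every comparable pair of inputs. A predictor can therefore be almost perfectly accurate for a monotone target without being monotone. We study two problems about closing this gap, both under the uniform distribution on $\{0,1\}^n$.

1. **Local correction.** Given query access to a function $f$ that is close to monotone, provide query access to an exactly monotone function $g$ that is close to $f$.
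2. **Agnostic learning with a monotone hypothesis.** Given random examples of an arbitrary function, output a monotone hypothesis that predicts nearly as well as the best member of a given class of monotone functions.

The works [LRV22, LV23] solve the first problem with $2^{\tilde O(\sqrt n)}$ queries. The second of them goes on to solve the second problem for the class of all monotone functions in time $2^{\tilde O(\sqrt n/\varepsilon)}$. For that class, learning alone already costs $2^{\Omega(\sqrt n)}$ [BCO+15], so correction adds little.

For other uses the cost of correction matters a great deal. Many subclasses can be learned much faster, and one may already own a good predictor. Lower bounds for learning say nothing here, since a corrector can simply query $f(x)$.

We show that the cost of these correctors is essentially unavoidable in the black-box model. We also show that total influence controls it. For targets of total influence $I\in[C\log n,\sqrt n]$ and constant error, the logarithm of the optimal cost lies between $\Omega(I)$ and $O(I^2\log^2 n)$.

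### 1.1 Previous work

The corrector of [LRV22] gives up on points outside a band of middle levels and sorts the labels inside the band. Lange and Vasilyan [LV23] extend it to real values. They also identify a barrier on the *accuracy* of learning by black-box correction, and bypass it by convex optimization. Our lower bounds concern the *cost* of correction.

Exponential lower bounds are known for monotonicity filters that must leave a monotone input essentially unchanged at every point [SS10, BGJ+12, AJMR14]. They do not apply once an additive error in the average distance is allowed, as the corrector of [LRV22] demonstrates. The lower bound of [CDL+24] for non-adaptive tolerant testing has exponent $n^{1/4}$ at constant accuracy, and concerns inputs at a noticeable distance from monotone.

| Task | Previous upper bound | This paper |
|---|---|---|
| Correction to error $\varepsilon$ | $n^{O(\sqrt{n\log(1/\varepsilon)})}$ [LRV22] | lower bound $2^{\Omega(\sqrt{n\log(1/\varepsilon)})}$ |
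| Correction to error $\frac12-\gamma$ | $n^{O(\gamma\sqrt n)}$ (from [LRV22]) | lower bound $2^{\Omega(\gamma\sqrt n)}$ |
| Pointwise $\tau$-close inputs, small constant error | $2^{\tilde O(\sqrt n)}$ [LV23] | $2^{\tilde\Theta(\tau\sqrt n)}$ |
| Agnostic learning, influence $\le I$, monotone hypothesis | $2^{\tilde O(\sqrt n/\varepsilon)}$ [LV23] | $2^{O(I^2\log^2 n/\varepsilon^3)}$ |

*Table 1: Summary. The parameter ranges are given in Section 1.2.*

### 1.2 Main results

Our lower bounds hold in the following model.

**Definition.** A *$q$-corrector* draws a random seed of any length. It then computes $\lfloor q\rfloor$ bits of advice as an arbitrary function of the seed and of the whole truth table of $f$. Given a point $x$, the seed and the advice, it makes at most $q$ adaptive queries to $f$ and outputs $g(x)\in[0,1]$.

The correctors of [LRV22, LV23] fit this model and use no advice. We write $\|h\|_1=\mathbb E_x|h(x)|$, and $\mathbf I(F)$ for total influence. Throughout, $n$ is sufficiently large.

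**Theorem 1 (Lower bound for black-box correction).** There is a constant $C$ such that the following holds for every integer $w\in[C\log n,\,n/100]$ and every $2^{w/100}$-corrector. There are Boolean functions $f$ and $F$, with $F$ monotone, $\mathbf I(F)\le 2w+1$ and $\|f-F\|_1\le e^{-n/5}$, such that with probability at least $4/5$ the output $g$ on input $f$ is either not monotone or satisfies
$$\|g-F\|_1\ \ge\ \begin{cases}\frac12-Cw/\sqrt n&\text{if }w\le\sqrt n,\\[2pt] e^{-Cw^2/n}&\text{if }w>\sqrt n.\end{cases}$$

Let $\mathsf Q(n,\varepsilon)$ be the least $q$ for which some $q$-corrector has the following guarantee. Whenever a Boolean $f$ is $e^{-n/5}$-close to a monotone Boolean $F$, the output is monotone and $\varepsilon$-close to $F$ with probability at least $2/3$.

**Corollary 2 (Sorting the middle levels is nearly optimal).** There are constants $c,C>0$ such that, up to a factor of $O(\log n)$:

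- $\log\mathsf Q(n,\varepsilon)$ equals $\sqrt{n\log(1/\varepsilon)}$ for $2^{-cn}\le\varepsilon\le0.49$;
- $\log\mathsf Q(n,\frac12-\gamma)$ equals $\gamma\sqrt n$ for $C\log n/\sqrt n\le\gamma\le0.01$.

Moreover, there is a Boolean $f$ that is $e^{-n/5}$-close to monotone, such that every monotone function computed by a circuit with $f$-oracle gates and at most $2^{c\sqrt n}$ wires disagrees with $f$ on at least $49\%$ of the cube.

For this $f$, no cheap monotone post-processing exists, however long one searches for it. A pointwise guarantee on the predictor does not remove the obstacle either.

**Theorem 3 (Pointwise accurate inputs).** There are constants $\varepsilon_0,c,C>0$ such that the following holds for every $\tau\in[C\log n/\sqrt n,\,1]$ and every $2^{c\tau\sqrt n}$-corrector. There are $f,F:\{0,1\}^n\to[0,1]$, with $F$ monotone, $|f-F|\le\tau$ everywhere, and $f=F$ outside a set of measure $e^{-n/5}$, such that with probability at least $4/5$ the output on $f$ is either not monotone or $\varepsilon_0$-far from $F$.

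The exponent is tight up to logarithmic factors (Appendix A). We turn to algorithms.

**Theorem 4 (Local correction at low influence).** Let $I\ge1$, $\varepsilon\in(0,1)$ and $k=\lceil72I^2\lceil\log_2n\rceil/\varepsilon^3\rceil$. There is a non-adaptive corrector without advice, running in time $n^{O(k)}$, with the following properties for every $f:\{0,1\}^n\to[0,1]$. Its output $g$ is monotone for every seed, and every monotone Boolean $F$ with $\mathbf I(F)\le I$ satisfies
$$\mathbb E\|g-F\|_1\le\|f-F\|_1+\varepsilon .$$
All its queries lie in one random Hamming ball of radius $k$, which does not depend on the point being evaluated.

**Theorem 5 (Agnostic learning at low influence).** There is an algorithm that, given $I\ge1$, $\varepsilon\in(0,1)$ and uniform examples of an arbitrary $f:\{0,1\}^n\to\{0,1\}$, runs in time $2^{O(I^2\log^2n/\varepsilon^3)}$ and outputs a monotone formula. With probability at least $1-2^{-n}$ its error is at most $\mathrm{opt}_I+\varepsilon$. Here $\mathrm{opt}_I$ is the least error of a monotone Boolean function of total influence at most $I$.

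Circuits of size $s$ and depth $d$ have total influence $O(\log s)^{d-1}$ [Bop97], which gives the quasi-polynomial bounds in the abstract. For constant $\varepsilon$, Theorem 5 is faster than [LV23] whenever $I\le n^{1/4-\Omega(1)}$.

**Limitations.** The hypothesis in Theorem 5 is monotone, but it need not have low influence. Our lower bounds do not restrict hypotheses that use the internal description of $f$. We leave open the gap between $I$ and $I^2$, and the time needed for noise-stable targets of large influence.

### 1.3 Our techniques

#### 1.3.1 Hiding a term

The target $F$ is a random monotone DNF of width $w$, as in [Tal96, BBL98]. For each term $T$ we choose a random chain $T\subset x\subset y$ with $|y\setminus x|=w$. We obtain $f$ by suppressing $T$ inside a small *zone* around $y$.

The shape of the zone is the main idea. An algorithm started at $x$ cannot enter the zone without guessing half of $y\setminus x$. An algorithm started at $y$ can leave the zone by changing many coordinates, but it then loses $T$. So $x$ looks like an ordinary input that satisfies one extra term, while $y$ looks like an ordinary input.

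A monotone output has $g(x)\le g(y)$. It therefore cannot, on average, reward an input for satisfying a term, beyond what the difference in Hamming weight explains. This one inequality gives both Theorem 1 and Theorem 3.

#### 1.3.2 Correction by a game with prices

Our corrector starts from a random point $r$ and scans the coordinates. Where $x_i>r_i$, a maximizing player may raise the coordinate for a small price. Where $x_i<r_i$, a minimizing player may lower it for the same price. The payoff is $f$ at the final point, adjusted by the payments.

The value of this game is monotone in $x$, and it is accurate when the price is about $\varepsilon/I$. To evaluate it quickly, we stop play after $k$ moves. We sandwich the stopped game between two unstopped games whose prices are unfair by $1/k$. An energy argument shows that these two games have almost the same average value.

### 1.4 Other related work

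Lange, Marcussen and Vasilyan [LMV26] properly learn Lipschitz functions in Gaussian space in polynomial time for fixed accuracy. Their last step turns a function that is pointwise close to Lipschitz into an exactly Lipschitz one. Theorem 3 shows that this step has no efficient black-box analogue for monotonicity on the cube.

Several of our tools have earlier sources. The game is a variant of coordinate-by-coordinate sorting [GGL+00]. Its stability uses the Crandall–Tartar principle that order-preserving, mean-preserving maps do not expand $L_1$ distance [CT80]. Functions of low *maximum* sensitivity are determined by a small Hamming ball [GNS+16], and Theorem 4 is an average-case analogue for monotone functions. Our handling of advice is in the spirit of presampling [Unr07]. The test function in Section 4.3 comes from the Stein–Chen method [Che75].

## 2 Preliminaries

We identify points of $\{0,1\}^n$ with subsets of $[n]$. For a real function $h$, let $\partial_ih(z)=h(z^{i\to1})-h(z^{i\to0})$ and
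$$\mathbf I^+(h)=\sum_i\mathbb E(\partial_ih)_+,\qquad \mathbf I^-(h)=\sum_i\mathbb E(-\partial_ih)_+,\qquad \mathbf I(h)=\mathbf I^+(h)+\mathbf I^-(h).$$
A DNF of width $w$ has total influence at most $2w$ [O'D14]. We use Hoeffding's inequality, which also holds for sampling without replacement, and its following standard consequence.

**Fact 6.** Given $B$ functions into $[0,1]$ and $t$ i.i.d. samples, the largest absolute difference between an empirical mean and the corresponding true mean has expectation at most $\sqrt{\ln(2B)/(2t)}$.

Fix $w\le n/100$. A uniform $w$-set lies inside a given $m$-set with probability $\theta_m=\prod_{i<w}\frac{m-i}{n-i}$. For $0.49n\le m\le m'\le0.52n$, bounding each factor gives
$$0.48^w\le\theta_m\le0.52^w,\qquad 1\le\theta_{m'}/\theta_m\le e^{3w(m'-m)/n}.\tag{1}$$

## 3 Our constructions

### 3.1 The hard instance

Let $300\ln n\le w\le n/100$ and $Q=\lfloor e^{w/100}\rfloor$, so that $Q\ge\max(n^2,2^{w/100})$. The instance has three further parameters:

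- an integer $M$ with $e^{0.6w}\le M\le e^{n/100}$;
- a distribution $\pi$ on the integers in $[0.49n,0.51n]$;
- a nondecreasing function $\phi:\mathbb N\to[0,1]$ that is constant on $[Q,\infty)$.

Draw $M$ independent *items* $(T_j,x_j,y_j)$. To draw one, sample $m\sim\pi$, and then a uniform chain $T_j\subset x_j\subset y_j$ with sizes $w$, $m$ and $m+w$. Put $S_j=y_j\setminus x_j$. The *zone* of item $j$ is
$$Z_j=\{z:\ |z|\le0.53n,\ \ |y_j\setminus z|\le0.05n,\ \ |S_j\setminus z|\le w/2\}.$$

Item $j$ is *visible* at $z$ if $|z|\le0.53n$, $T_j\subseteq z$ and $z\notin Z_j$. Let $N(z)=\#\{j:T_j\subseteq z\}$, and let $\tilde N(z)$ be the number of items visible at $z$. Define
$$F(z)=\phi(N(z)),\qquad f(z)=\phi(\tilde N(z))\qquad\text{for }|z|\le0.53n,$$
and $F(z)=f(z)=1$ otherwise. The function $F$ is monotone.

### 3.2 The algorithms

Given $I$ and $\varepsilon$, put $\eta=\varepsilon/(2I)$, $L=\lceil\log_2n\rceil$ and $k=\lceil18L/(\varepsilon\eta^2)\rceil$. This is the $k$ of Theorem 4.

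**Algorithm 1: GameCorrector.**

*Given:* queries to $f:\{0,1\}^n\to[0,1]$. *Output:* queries to a monotone $g$.

1. The seed consists of a uniform $r\in\{0,1\}^n$ and independent prices $p_i=\eta(1+\xi_i/L)$ for $i\in[n]$. Here $\xi_i\in\{0,\dots,L\}$ and $\Pr[\xi_i\le l]=2^{l-L}$.
2. Set $W_0^j=f$ for $0\le j\le k$. For $i\ge1$, write $z'=z^{i\to r_i}$ and define
$$W_i^j(z)=\begin{cases}W_{i-1}^j(z')&\text{if }z_i=r_i\text{ or }j=0,\\ \max\{W_{i-1}^j(z'),\ W_{i-1}^{j-1}(z)-p_i\}&\text{if }z_i>r_i\text{ and }j>0,\\ \min\{W_{i-1}^j(z'),\ W_{i-1}^{j-1}(z)+p_i\}&\text{if }z_i<r_i\text{ and }j>0.\end{cases}$$
3. On input $x$, compute $g(x)=W_n^k(x)$ by recursion.

The learner minimizes the convex functional
$$\Phi(P)=\|P-f\|_1+\eta\,\mathbf I^+(P)+\mathbf I^-(P).$$

**Algorithm 2: LowInfluenceLearner.**

*Given:* examples of a Boolean $f$. *Output:* a monotone formula.

1. Let $D=\lceil(I/\varepsilon)\ln(3n/\varepsilon)\rceil$. Draw $\mathrm{poly}(n^D,1/\varepsilon)$ examples.
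2. By linear programming, minimize the empirical version of $\Phi$ over polynomials $P$ of degree at most $D$ with Fourier coefficients in $[-1,1]$.
3. Repeat $O(n/\varepsilon)$ times: draw $s,s'$ uniformly from $[0,1]$, apply GameCorrector with a fresh seed to $\mathbf 1[P>s]$ to get $g$, and record $\mathbf 1[g>s']$.
4. Return the recorded function with the least error on $O(n/\varepsilon^3)$ fresh examples.

## 4 Analysis of the hard instance

### 4.1 Properties of the zones

**Lemma 7 (The corruption is small).** We always have $f=F$ outside a set of measure $e^{-n/5}$. With probability $1-o(1)$, the zones are pairwise disjoint.

*Proof.* If $z\in Z_j$, then $|z\setminus y_j|=|z|-|y_j|+|y_j\setminus z|\le0.09n$. So $Z_j$ lies within distance $0.14n$ of $y_j$ and has measure at most $e^{-2(0.36)^2n}$. The functions differ only on the $M\le e^{n/100}$ zones, which proves the first claim.

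If two zones meet, their points $y_j,y_l$ are within distance $0.28n$. A ball of this radius has measure at most $e^{-0.096n}$. Each value of $y_l$ has probability at most $2^{-n}e^{0.002n}$. A union bound over the at most $e^{0.02n}$ pairs finishes the proof. ∎

**Lemma 8 (Neither side finds the other).** Fix a point $z$.

(a) Conditioned on $(T_j,x_j)$, the probability that $z\in Z_j$ is at most $e^{-w/11}$.

(b) Conditioned on $y_j$, the probability that $j$ is visible at $z$ is at most $e^{-w/11}$.

*Proof.* (a) The probability is zero unless $|z|\le0.53n$ and $|x_j\setminus z|\le0.05n$. In that case $|z\setminus x_j|\le0.09n$, so $z$ covers less than a fifth of the complement of $x_j$. The set $S_j$ is a uniform $w$-subset of this complement. Hence $\Pr[|S_j\cap z|\ge w/2]\le e^{-2(0.3)^2w}$.

(b) Each of $T_j$ and $S_j$ is marginally a uniform $w$-subset of $y_j$. If $|y_j\setminus z|>0.05n$, then
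$$\Pr[T_j\subseteq z]\le(1-0.05/0.52)^w\le e^{-w/11}.$$
Otherwise $z$ misses at most a $0.11$ fraction of $y_j$, and visibility requires $|S_j\setminus z|>w/2$. This has probability at most $e^{-2(0.39)^2w}$. ∎

### 4.2 The comparison lemma

Let $\lambda_m=M\theta_m$, the expected value of $N$ on level $m$. Let $\mathcal X$ be the distribution of a uniform $m$-set for $m\sim\pi$. Let $\mathcal Y$ be the distribution of a uniform $(m+w)$-set for $m\sim\pi$.

**Lemma 9.** Let $\mathcal A$ be a fixed family of at most $2^Q+2$ deterministic algorithms, each making at most $Q$ queries and returning a value in $[0,1]$. Select $A^*\in\mathcal A$ as an arbitrary function of the items, subject to the function $g$ that $A^*$ computes with oracle $f$ being monotone. Then for every $\psi:\mathbb N\to[0,1]$,
$$\mathbb E\,\mathbb E_{x\sim\mathcal X}\Big[g(x)\,\psi(N(x)-1)\,\frac{N(x)}{\lambda_{|x|}}\Big]\ \le\ \mathbb E\,\mathbb E_{y\sim\mathcal Y}\big[g(y)\,\psi(N(y))\big]+\kappa+\frac{21}Q .$$
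The outer expectations are over the items, and the left integrand is $0$ when $N(x)=0$. We may take $\kappa=0$ if $\psi$ is constant, and $\kappa=\mathbb E_{m\sim\pi}[\lambda_{m+w}-\lambda_m]$ in general.

*Proof.* **Four experiments.** Add two fresh points to each item, which affect neither $f$ nor $A^*$. The point $x_l'$ is a copy of $x_l$ that is conditionally independent given $T_l$. The point $y_l'$ is an independent copy of $y_l$. Both use fresh levels from $\pi$.

Independently of everything else, choose a uniform set $J\subseteq[M]$ of size $t=Q^3$ and a uniform $j\in J$. Let $N_{-j}$ count satisfied terms other than the $j$-th, and let $N_{-J}$ count satisfied terms outside $J$. For each symbol $u\in\{x,x',y,y'\}$, put
$$E(u)=\mathbb E\big[g(u_j)\,\psi(N_{-j}(u_j))\big].$$
We first show that
$$|E(x)-E(x')|\le10/Q,\qquad|E(y)-E(y')|\le10/Q.\tag{2}$$

**Ideal runs.** Fix $u$. For $A\in\mathcal A$ and $l\in J$, the *ideal run* executes $A$ on $u_l$ with the oracle built from the items outside $J$. When $u\in\{x,x'\}$, this oracle also includes the term $T_l$, with an empty zone.

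Let $v_A(l)$ be the output of the ideal run multiplied by $\psi(N_{-J}(u_l))$. Let $b_A(l)$ indicate that the ideal run makes a *bad* query. For $u\in\{x,x'\}$, a query is bad if it lies in $Z_l$. For $u\in\{y,y'\}$, it is bad if $l$ is visible there.

Condition on $J$ and on the items outside $J$. For fixed $A$, the pairs $(v_A(l),b_A(l))$ for $l\in J$ are i.i.d. The ideal run is determined by $(T_l,x_l,x_l')$ when $u\in\{x,x'\}$, and by $(y_l,y_l')$ otherwise. The fresh points do not change the conditional laws used in Lemma 8. Hence $b_A(l)$ has mean at most $Qe^{-w/11}\le1/Q$.

Write $\bar v_A$ for the conditional mean of $v_A(l)$. It is the same for $u=x$ and $u=x'$, because $(T_l,x_l)$ and $(T_l,x_l')$ have the same law. Likewise it is the same for $u=y$ and $u=y'$.

Averaging over $j\in J$ produces an empirical mean. Fact 6 controls these means simultaneously for all $A$, and so also for $A^*$. Since $\ln(2|\mathcal A|)\le2Q$ and $t=Q^3$,
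$$\mathbb E\,b_{A^*}(j)\le2/Q,\qquad\big|\mathbb E\,v_{A^*}(j)-\mathbb E\,\bar v_{A^*}\big|\le1/Q.\tag{3}$$

**Real runs.** Now condition on all items and on $j$. This fixes the run of $A^*$ on $u_j$ with oracle $f$, while $J\setminus\{j\}$ remains uniform. For each query $z$ in this run, mark $\min(Q,\tilde N(z))$ of the items visible at $z$. Deleting unmarked items changes none of the answers, because $\phi$ is constant on $[Q,\infty)$. The set $J\setminus\{j\}$ contains a marked item with probability at most $Q^2t/M\le1/Q$.

Suppose it contains none. Then the real run is also the run whose oracle is built from item $j$ and the items outside $J$. That oracle differs from the ideal oracle only at bad queries. By (3), the real and ideal runs therefore agree except with probability $3/Q$.

The other terms are independent of $u_j$, so $N_{-j}(u_j)\ne N_{-J}(u_j)$ with probability at most $t\cdot0.52^w\le1/Q$. Altogether $|E(u)-\mathbb E\,\bar v_{A^*}|\le5/Q$. This proves (2).

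**Using monotonicity.** We have $g(x_j)\le g(y_j)$ and
$$\Pr[N_{-j}(x_j)\ne N_{-j}(y_j)]\le\mathbb E_{m\sim\pi}[\lambda_{m+w}-\lambda_m].$$
Thus $E(x)\le E(y)+\kappa$.

Given the original items and $j$, the point $x_j'$ has density $\mathbf 1[T_j\subseteq x]/\theta_{|x|}$ with respect to $\mathcal X$. Averaging over $j$ shows that $E(x')$ is the left side of the lemma. The point $y_j'$ is a fresh sample from $\mathcal Y$, and it contains $T_j$ with probability at most $1/Q$. So $E(y')$ is within $1/Q$ of the expectation on the right side. Combining these facts with (2) proves the lemma. ∎

### 4.3 Finishing the proofs of Theorems 1 and 3

Fix the seed of the corrector. Its advice strings define at most $2^Q$ algorithms. Add the constants $0$ and $1$ to get a family $\mathcal A$. Call $g$ a *candidate* if it is monotone and is computed with oracle $f$ by a member of $\mathcal A$.

In each case below we show that, with probability at least $0.9$ over the items, every candidate is far from $F$. Conditioning on disjoint zones leaves this probability above $0.8$, by Lemma 7. Averaging over seeds then gives one instance with disjoint zones on which the corrector fails with probability at least $0.8$.

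Put $m_0=\lfloor n/2\rfloor$ and $m_1=m_0+\lfloor\sqrt n\rfloor$. Each choice of $M$ below has the form $\lceil\lambda/\theta_m\rceil$ with $1/8\le\lambda\le n$. By (1) it lies in the required range.

For Theorem 1 we use $\phi(s)=\min(s,1)$. Then $F$ differs from a width-$w$ DNF on a set of measure $e^{-\Omega(n)}$, so $\mathbf I(F)\le2w+1$.

**Proof of Theorem 1 for $w\le\sqrt n$.** Let $\gamma=w/\sqrt n$, $\lambda=\ln2$ and $M=\lceil\lambda/\theta_{m_0}\rceil$. Let $\pi$ be $\mathrm{Bin}(n,1/2)$ conditioned on $[0.49n,0.51n]$. Both $\mathcal X$ and $\mathcal Y$ are within total variation distance $O(\gamma)$ of uniform. The variable $(m-m_0)/\sqrt n$ is subgaussian under $\pi$, so (1) gives
$$\mathbb E_\pi|\lambda/\lambda_m-1|+\mathbb E_\pi|\lambda_m-\lambda|+\mathbb E_\pi|\lambda_{m+w}-\lambda|=O(\gamma).\tag{4}$$

Take $\psi(s)=\sum_{i\ge1}\lambda^is!/(s+i)!$. Then $0\le\psi(s)\le\psi(0)=1$, and $s\psi(s-1)/\lambda=1+\psi(s)\le2$ for $s\ge1$. Consequently, on the support of $\mathcal X$,
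$$N\psi(N-1)/\lambda-\psi(N)=2F-1.$$

Let $g$ be the candidate closest to $F$, and apply Lemma 9. By (4), $\kappa=O(\gamma)$. Replacing $\lambda_{|x|}$ by $\lambda$ and $\mathcal Y$ by $\mathcal X$ costs another $O(\gamma)$. Therefore
$$\mathbb E\,\mathbb E_{\mathcal X}[g(2F-1)]\le O(\gamma).$$
Also $\mathbb E\,\mathbb E_{\mathcal X}F\ge\mathbb E_\pi[1-e^{-\lambda_m}]\ge\frac12-O(\gamma)$. Since $|g-F|=F-g(2F-1)$, we get $\mathbb E\|g-F\|_1\ge\frac12-O(\gamma)$.

Both constants are candidates, so $\frac12-\|g-F\|_1$ is nonnegative. By Markov's inequality it is $O(\gamma)$ with probability at least $0.9$. ∎

**Proof of Theorem 1 for $w>\sqrt n$.** Let $\pi$ be uniform on $\{m_0,\dots,m_1\}$, and let $M=\lceil1/(8\theta_{m_1+w})\rceil$. By (1), every $m$ in the support satisfies
$$\lambda_{m+w}\le1/4,\qquad\lambda_m\ge\tfrac18e^{-6w^2/n}.$$
By Stirling's formula, $\mathcal X$ and $\mathcal Y$ have density at most $R=e^{O(w^2/n)}$ with respect to the uniform distribution. Enlarging $R$, we may also assume $\mathbb E[N(x)^2]/\lambda_m^2\le1+1/\lambda_m\le R$ for $|x|=m$.

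Let $\mathcal E$ be the event that some candidate is $\varepsilon$-close to $F$. Select such a candidate $g$ on $\mathcal E$, and select $g=0$ otherwise. Apply Lemma 9 with $\psi=1$.

For every choice of the items, $N$ has mean exactly $\lambda_m$ on level $m$. Hence $\mathbb E_{\mathcal X}[FN/\lambda_{|x|}]=1$ and $\mathbb E_{\mathcal Y}F\le1/4$. By Cauchy–Schwarz, the left side of Lemma 9 is at least $\Pr[\mathcal E]-R\sqrt\varepsilon$. Thus
$$\Pr[\mathcal E]-R\sqrt\varepsilon\ \le\ \Pr[\mathcal E]/4+R\varepsilon+21/Q.$$
For $\varepsilon=e^{-Cw^2/n}$ with $C$ large, this gives $\Pr[\mathcal E]\le0.1$. ∎

**Proof of Theorem 3.** Let $a>0$ be a small constant, fixed below, and let $w=\lfloor a\tau\sqrt n\rfloor$. Taking $C$ large in terms of $a$ ensures $w\ge300\ln n$. Let $\lambda=\tau^{-2}$ and $M=\lceil\lambda/\theta_{m_0}\rceil$, and let $\pi$ be uniform on $\{m_0,\dots,m_1\}$. With $\mathrm{clip}$ denoting projection onto $[-1,1]$, take
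$$\phi(s)=\tfrac12\big(1+\mathrm{clip}(\tau(s-\lambda))\big).$$
This function is $\tau$-Lipschitz and constant on $[2\lambda,\infty)$. When the zones are disjoint, at most one term is suppressed at any point, so $|f-F|\le\tau$.

On the support of $\mathcal X$, define
$$X=\tau(N-\lambda),\qquad H=\mathrm{clip}(X)=2F-1,\qquad Y=(N/\lambda_{|x|}-1)/\tau .$$
By (1), $1\le\lambda_{|x|}/\lambda\le1+O(a\tau)$. Hence $Y=X\lambda/\lambda_{|x|}\pm O(a)$, and so $HY\ge H^2/2-O(a)$. For every choice of the items $\mathbb E_{\mathcal X}Y=0$, which gives
$$\mathbb E_{\mathcal X}[FY]\ge\tfrac14\,\mathbb E_{\mathcal X}H^2-O(a).\tag{5}$$

For fixed $x$, the variable $N(x)$ is binomial with mean $\lambda_{|x|}$. Its moments give $\mathbb EY^2\le1$, $\mathbb EX^2\ge1/2$ and $\mathbb EX^4=O(1)$. By the Paley–Zygmund inequality, $\mathbb EH^2\ge2b$ for an absolute constant $b>0$.

Replacing one item changes $\mathbb E_{\mathcal X}H^2$ by at most $2\theta_{m_1}$. By the Efron–Stein inequality its variance is $O(M\theta_{m_1}^2)=o(1)$. So $\mathbb E_{\mathcal X}H^2\ge b$ with probability $1-o(1)$.

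Let $\mathcal E$ be the event that $\mathbb E_{\mathcal X}H^2\ge b$ and some candidate is $\varepsilon_0$-close to $F$. Select such a $g$ on $\mathcal E$, and $g=0$ otherwise. The distributions $\mathcal X$ and $\mathcal Y$ are within total variation distance $a\tau$. So Lemma 9 with $\psi=1$ gives
$$\mathbb E\,\mathbb E_{\mathcal X}[gY]\le a+21/(Q\tau)\le2a.$$
On the other hand, $\mathcal X$ has density $O(1)$. By (5) and Cauchy–Schwarz,
$$\mathbb E\,\mathbb E_{\mathcal X}[gY]\ge\tfrac b4\Pr[\mathcal E]-O(a)-O(\sqrt{\varepsilon_0}).$$
For small enough constants $a$ and $\varepsilon_0$, we obtain $\Pr[\mathcal E]\le0.05$. ∎

## 5 Analysis of the local corrector

**Lemma 10.** For every seed, $g$ is monotone and takes values in $[0,1]$. It can be evaluated in time $n^{O(k)}$ from the values of $f$ within distance $k$ of $r$. For every $s$, a monotone formula for $\mathbf 1[g>s]$ can be built in time $n^{O(k)}$.

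*Proof.* By induction, $W_i^j$ takes values in $[0,1]$ and is monotone in its first $i$ coordinates. Indeed, maxima, minima and shifts preserve monotonicity in the earlier coordinates. In coordinate $i$, moving up from $r_i=0$ can only raise the value, and moving down from $r_i=1$ can only lower it.

A branch of the recursion leaves coordinate $i$ different from $r_i$ only by decreasing $j$. Its leaves therefore correspond to distinct points within distance $k$ of $r$. There are at most $(n+1)^k$ of these.

Finally, fix the coordinates above $i$. For $j>0$, a threshold of $W_i^j$ has the form $A\vee(x_i\wedge B)$ if $r_i=0$, and $A\wedge(x_i\vee B)$ if $r_i=1$. Here $A$ and $B$ are thresholds of $W_{i-1}^j$ and $W_{i-1}^{j-1}$, with coordinate $i$ fixed to $r_i$ and $1-r_i$ respectively. For $j=0$ the threshold is just $A$. Unfolding gives the formula. ∎

We compare $g$ with games that have no limit on moves. For $|\delta|\le\eta/2$, define an operator $O_i^\delta$ on functions into $[0,1]$. On each edge in direction $i$, it replaces the values $(a,b)$ at the lower and upper endpoints by
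$$\big(a,\ \max\{a,\ b-p_i+\delta\}\big)\ \text{ if }r_i=0,\qquad\big(\min\{b,\ a+p_i+\delta\},\ b\big)\ \text{ if }r_i=1 .$$
This operator is order-preserving and nondecreasing in $\delta$. Let $V_0^\delta=f$ and $V_i^\delta=O_i^\delta V_{i-1}^\delta$. Note that $V_{i-1}^\delta$ is independent of $(r_i,p_i)$. Put $\beta=1/k\le\eta/2$.

**Lemma 11 (The fair game is accurate).** For every Boolean $h$,
$$\mathbb E\|V_n^0-h\|_1\le\|f-h\|_1+\eta\,\mathbf I^+(h)+\tfrac12\mathbf I^-(h).$$

*Proof.* Let $v=(b-a-p_i)_+$. The sum of the two new values on an edge is $2a+v$ or $2b-v$, each with probability $1/2$. So $O_i^0$ preserves the mean of a function, in expectation over $r_i$. Order preservation gives
$$|O_i^0V-O_i^0V'|\le O_i^0\max(V,V')-O_i^0\min(V,V').$$
Taking expectations, $\mathbb E\|O_i^0V-O_i^0V'\|_1\le\|V-V'\|_1$. Therefore
$$\mathbb E\|V_i^0-h\|_1\le\mathbb E\|V_{i-1}^0-h\|_1+\mathbb E\|O_i^0h-h\|_1 .$$
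The operator leaves a constant edge of $h$ unchanged. It moves one endpoint of an increasing edge by at most $2\eta$, and one endpoint of a decreasing edge by $1$. Summing over $i$ proves the lemma. ∎

**Lemma 12 (Sandwich).** Pointwise, $V_n^{-\beta}\le g\le V_n^\beta$.

*Proof.* We show by induction on $i$ that, for all $j$,
$$V_i^{-\beta}-\beta(k-j)\ \le\ W_i^j\ \le\ V_i^\beta+\beta(k-j).$$
This is clear for $i=0$. It is also clear for $j=0$, since $\beta k=1$ and all values lie in $[0,1]$. If $z_i=r_i$, it is the inductive hypothesis.

For $j>0$ and $z_i>r_i$, the hypothesis gives
$$W_i^j(z)\le\max\{V_{i-1}^\beta(z'),\ V_{i-1}^\beta(z)+\beta-p_i\}+\beta(k-j)=V_i^\beta(z)+\beta(k-j).$$
For $z_i<r_i$, the same computation applies with $\min$ and $+p_i$. The lower bound is identical, with $-\beta$ in place of $\beta$. Taking $i=n$ and $j=k$ proves the lemma. ∎

**Lemma 13 (Slightly unfair prices change little).** $\mathbb E\|V_n^\beta-V_n^{-\beta}\|_1\le9\beta L/\eta^2\le\varepsilon/2$.

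*Proof.* Consider step $i$ of the sequence $V^{-\beta}$ on a uniform edge in direction $i$, with current values $(a,b)$. Put
$$d=b-a,\qquad q=p_i-\beta\ge\eta/2,\qquad u_i=(d-q-2\beta)_+,\qquad v_i=(d-q)_+ .$$
The new values are $(a,a+u_i)$ or $(b-v_i,b)$, each with probability $1/2$. Averaged over $r_i$ and over the two endpoints, the value changes by
$$\tfrac14(u_i-v_i)\ge-\tfrac\beta2\,\mathbf 1[v_i>0].\tag{6}$$
Since $a\ge0$ and $0\le u_i\le v_i$, the squared value changes on average by
$$\tfrac14\big(2au_i+u_i^2-2bv_i+v_i^2\big)\le-\tfrac12v_i(d-v_i)=-\tfrac12qv_i .$$
The mean square stays in $[0,1]$ throughout. Summing over all steps gives $\sum_i\mathbb Ev_i\le4/\eta$.

The random prices turn this into a bound on $\sum_i\Pr[v_i>0]$. Fix $d$, which is independent of $p_i$. The possible values of $q$ are spaced $\eta/L$ apart. The smallest has probability $2^{-L}$, and the distribution function doubles from each value to the next. Hence
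$$\Pr[q<d]\le2\Pr[q<d-\eta/L]+2^{-L}\le(2L/\eta)\,\mathbb E(d-q)_++1/n .$$
It follows that $\sum_i\Pr[v_i>0]\le8L/\eta^2+1\le9L/\eta^2$. By (6),
$$\mathbb E\,\mathbb E_xV_n^{-\beta}(x)\ge\mathbb E_xf(x)-9\beta L/(2\eta^2).$$

Complementing all input bits, the point $r$, and all function values exchanges $\beta$ with $-\beta$. So also $\mathbb E\,\mathbb E_xV_n^\beta(x)\le\mathbb E_xf(x)+9\beta L/(2\eta^2)$. Since $V_n^\beta\ge V_n^{-\beta}$, subtracting proves the lemma. ∎

**Proof of Theorem 4.** Both $g$ and $V_n^0$ lie between $V_n^{-\beta}$ and $V_n^\beta$. By Lemmas 11 and 13, every Boolean $h$ satisfies
$$\mathbb E\|g-h\|_1\le\|f-h\|_1+\eta\,\mathbf I^+(h)+\tfrac12\mathbf I^-(h)+\varepsilon/2.\tag{7}$$
For $h=F$ we have $\mathbf I^-(F)=0$ and $\eta\,\mathbf I^+(F)\le\varepsilon/2$. Lemma 10 gives the remaining claims. ∎

## 6 Analysis of the agnostic learning algorithm

We prove Theorem 5 with error $\mathrm{opt}_I+O(\varepsilon)$. Rescaling $\varepsilon$ then gives the statement. We use the bound
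$$|\Phi(P)-\Phi(P')|\le(2n+1)\|P-P'\|_1 .$$

**A good polynomial exists.** Let $F$ attain $\mathrm{opt}_I$. Let $\rho=1-\varepsilon/I$, and let $U_\rho$ be the noise operator. Since $\partial_iU_\rho F=\rho\,U_\rho\partial_iF$, the function $U_\rho F$ is monotone and $\mathbf I^+(U_\rho F)\le I$. Changing one coordinate at a time shows that $\|U_\rho F-F\|_1\le(1-\rho)I/2=\varepsilon/2$. Hence $\Phi(U_\rho F)\le\mathrm{opt}_I+\varepsilon$.

Truncating $U_\rho F$ to degree $D$ changes it by at most $\rho^D\le\varepsilon/(3n)$ in $L_2$. The truncation is a feasible polynomial with $\Phi\le\mathrm{opt}_I+2\varepsilon$.

**The linear program finds one.** There are $B\le(n+1)^D$ coefficients. The integrand of $\Phi$ is bounded by $O(nB)$, and it is $(2n+1)$-Lipschitz in the $\ell_1$ norm of the coefficient vector. Apply Hoeffding's inequality and a union bound over a grid of coefficient vectors. With $\mathrm{poly}(B,n,1/\varepsilon)$ examples, the empirical functional is uniformly within $\varepsilon$ of $\Phi$, except with probability $2^{-2n}$.

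The empirical functional is a sum of maxima of affine functions, so minimizing it is a linear program. Its solution satisfies $\Phi(P)\le\mathrm{opt}_I+4\varepsilon$.

**Rounding and correction.** Let $h_s=\mathbf 1[P>s]$ for uniform $s\in[0,1]$. Pointwise,
$$\mathbb E_s|h_s-f|\le|P-f|,\qquad\mathbb E_s(\pm\partial_ih_s)_+\le(\pm\partial_iP)_+ .$$
So $\mathbb E_s\Phi(h_s)\le\Phi(P)$. Apply (7) with $h_s$ as both the input and the comparison function. The triangle inequality gives
$$\mathbb E\|g-f\|_1\le\mathbb E_s\Phi(h_s)+\varepsilon/2\le\mathrm{opt}_I+5\varepsilon .$$
Since $f$ is Boolean, rounding $g$ at a uniform threshold $s'$ preserves the expected error. Sampling both thresholds to $O(\log(n/\varepsilon))$ bits adds at most $\varepsilon$.

**Amplification.** By Markov's inequality, each repetition has error at most $\mathrm{opt}_I+7\varepsilon$ with probability $\Omega(\varepsilon)$. So some repetition succeeds except with probability $2^{-2n}$. Step 4 estimates all errors to within $\varepsilon$, again except with probability $2^{-2n}$.

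By Lemma 10 the output is a monotone formula. Since $D=O(k)$, the total time is $n^{O(k)}=2^{O(I^2\log^2n/\varepsilon^3)}$. ∎

## Appendix A: Proofs deferred from Section 1.2

**Fact 14** ([LRV22], Theorem 4, Remark 5 and Proposition III.1). On $h$ consecutive levels of the cube, there is a local algorithm with $n^{O(h)}$ queries and the following guarantee. With probability at least $1-2^{-n}$, it turns a Boolean function into a monotone one without increasing its distance to any monotone Boolean function on those levels.

**Proof of Corollary 2.** For the upper bounds, apply Fact 14 to a symmetric band of middle levels of measure $\mu$. Output $0$ below the band and $1$ above it. The mean of a monotone $F$ above the band is at least its mean below the band. So the total error is at most $(1-\mu)/2+e^{-n/5}$. A band of $O(\sqrt{n\log(1/\varepsilon)})$ levels has $\mu\ge1-\varepsilon$. A band of $O(\gamma\sqrt n)$ levels has $\mu\ge3\gamma$.

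For the lower bounds, let $C_1$ be the constant of Theorem 1. For error $\frac12-\gamma$, take $w=\lfloor\gamma\sqrt n/(2C_1)\rfloor$. The case $\gamma=0.01$ also covers all $\varepsilon\in[e^{-8C_1},0.49]$. For smaller $\varepsilon$, take $w=\lfloor\sqrt{n\ln(1/\varepsilon)/(2C_1)}\rfloor$.

For the last statement, take $w=\lfloor\sqrt n/(200C_1)\rfloor$. An oracle circuit with at most $2^{w/300}$ wires has a description of at most $2^{w/100}$ bits. Consider the deterministic corrector whose advice describes the circuit of this size that is closest to $f$, among those computing a monotone function with oracle $f$. Theorem 1 gives an $f$ on which that circuit has error at least $0.495-e^{-n/5}$. ∎

**Tightness of Theorem 3.** Suppose that $|f-F|\le\tau$ everywhere, with $F$ monotone. Put $\sigma=\varepsilon/\sqrt n$, and let $g(x)$ be the projection onto $[0,1]$ of
$$\max_{y\subseteq x}\ \big\{f(y)+\sigma(|y|-n/2)\big\}.$$
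This function is monotone. For $y\subseteq x$ we have $f(y)\le f(x)+2\tau$, so the maximum is attained within distance $2\tau/\sigma$ of $x$. Thus $(n+1)^{2\tau\sqrt n/\varepsilon}$ queries suffice.

The maximum is within $\tau$ of $F(x)+\sigma(|x|-n/2)$, so $\|g-F\|_1\le\tau+\varepsilon/2$. Taking $\varepsilon=\varepsilon_0/2$ matches Theorem 3 up to a factor $O(\log n)$ in the exponent, for all $\tau\le\varepsilon_0/2$. For larger $\tau$, the corrector of [LV23] handles the inputs of Theorem 3 with $2^{\tilde O(\sqrt n)}$ queries. ∎
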